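# Distribution-Free Novelty Detection for Hierarchical Data with Small Reference Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In manufacturing, the number of units in a group is set by design, so a new design can leave every test group larger than every reference group. Conformal calibration then does not apply to a score computed from a whole test group. We study when $n$ reference groups of size $K$ can calibrate a permutation-invariant score on groups of size $L>K$, assuming only that units are IID given an arbitrary random group distribution. The answer is governed by the rank $w$ of the score, which is small whenever two parts of a group can evaluate the score by exchanging few bits. For large $L/K$, the critical value of $\log w$ is $(K/L)\min\{\log n,K\}$, up to logarithmic factors in $L/K$ and an additive $O(\log L)$. Well below this value, and when $\log n=o(K)$, the minimax calibration error is $n^{-(1+o(1))K/(2L)}$. A single set of signed weights, independent of the score, attains this rate and yields finite-sample false discovery rate (FDR) control.

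**Keywords:** novelty detection, hierarchical structure, unequal group sizes, communication complexity.

## 1 Introduction

Automatic quality control compares new products with a reference set of products known to be normal. Conformal inference turns this comparison into a test with FDR control, for any score and without a parametric model (Bates et al., 2023). Its hierarchical versions allow dependence among the units of a group (Dunn et al., 2023; Lee et al., 2023; Lee & Ren, 2025).

Kim & Cho (2026) apply this approach to electric vehicle (EV) batteries, comparing each cell with a robust center of its module. Their modules have a fixed number of cells, which they identify as a limitation. Suppose that a new design has larger modules of the same cells. Their generative model still makes sense, because its law of group distributions does not involve the group size. However, no reference group is exchangeable with a test group. Cutting the test groups down to the old size restores validity but changes the score. We ask whether the score on the whole group can be calibrated instead.

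Related extrapolation problems are understood for binary units and counts. These include unseen species (Good & Toulmin, 1956; Polyanskiy & Wu, 2019), binomial mixing distributions (Vinayak et al., 2019; Lee & Kennedy, 2026), and majority votes (arXiv:2612.48663). The probability of no success in $L$ trials is consistently estimable exactly when $L=o(\min\{K^2,K\log n\})$ (arXiv:2612.08876). In these problems a group has a scalar latent parameter. Sample amplification (Axelrod et al., 2020) handles arbitrary tests, but restricts the distribution and enlarges a sample on $d$ letters by a fraction of order $d^{-1/2}$. To our knowledge, no existing result covers general within-group scores under unrestricted group distributions.

Our contributions are two-fold. First, we prove a transfer theorem for every permutation-invariant score of rank $w$, on any sample space. It gives a procedure with finite-sample FDR control that recovers the discoveries of the oracle, apart from a vanishing fraction of the test groups, when
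$$\log w\cdot\log^2(3L/K)\ll H,\qquad H=\frac KL\min\{\log n,K\}.$$
If also $\log n=o(K)$, then $n$ groups of size $K$ are worth $n^{(1+o(1))K/L}$ groups of size $L$. Second, we prove matching limits. The exponent $K/L$ cannot be improved. Moreover, for large $L/K$, there is a score with $\log w=O((H+1)\log(L/K)+\log L)$ for which the oracle has high power and every valid procedure usually rejects nothing.

Section 2 gives the setup, the transfer theorem and the procedure. Section 3 gives the lower bounds, Section 4 treats a score for battery modules, and Section 5 discusses limitations. The proofs of the theorems are in the appendix.

## 2 Novelty detection with small reference groups

We write $[n]=\{1,\dots,n\}$, $I(\cdot)$ for an indicator, and $P^Nf$ for the mean of $f$ at $N$ independent draws from $P$. The letter $C$ denotes an absolute constant that may change between lines. We identify an unordered group with a multiset and write $A+B$ for the union with multiplicities.

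### 2.1 Problem setup

Let $\Pi_0$ be an unknown distribution over probability measures on $\mathcal X$. A *null group* of size $N$ is generated by
$$P\sim\Pi_0,\qquad X_1,\dots,X_N\mid P\overset{\rm iid}\sim P.$$
We observe null reference groups $Z_1,\dots,Z_n$ of size $K$ and test groups $Z_{n+1},\dots,Z_{n+m}$ of size $L\ge K$. Put $R=L/K$. All groups are independent. The test groups indexed by $\mathcal H_0\subseteq[m]$ are null, and the others have arbitrary distributions. A procedure with rejection set $\mathcal R$ is *valid* if
$$\mathrm{FDR}(\mathcal R)=\mathbb E\left[\frac{|\mathcal R\cap\mathcal H_0|}{\max\{|\mathcal R|,1\}}\right]\le\alpha$$
in every such model.

Let $S:\mathcal X^L\to\mathbb R$ be a measurable permutation-invariant score, fixed or trained on separate data. Let $F(t)$ be the probability that a null group of size $L$ has $S\ge t$. The *oracle* knows $F$ and applies the procedure of Benjamini & Hochberg (1995) at level $\alpha$ to $p_i=F(S(Z_{n+i}))$. We denote its rejection set by $\mathcal R^*$.

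Two examples show what any positive result must use.

First, exchangeability is not enough. The uniform distributions on binary strings of length $L$ with even and with odd weight are exchangeable and agree on any $L-1$ coordinates, yet parity separates them. We must therefore use conditional independence. For ungrouped prediction, by contrast, independence allows only limited gains over exchangeability (Vovk, 2025).

Second, the score must be restricted. As in Shamir (1979), let $P$ be uniform on the graph of a uniformly random polynomial over a large finite field, of degree at most $K-1$ in one model and at most $K$ in the other. Groups of size $K$ have the same law in both models, whereas $K+1$ units separate them with high probability.

### 2.2 The rank of a group score

**Definition 2.1.** *For a permutation-invariant $f:\mathcal X^L\to\mathbb R$, consider the matrix indexed by multisets of size at most $L$ whose $(A,B)$ entry is $f(A+B)$ if $|A|+|B|=L$, and zero otherwise. The rank of $f$ is the supremum of the ranks of its finite submatrices. A score $S$ has rank at most $w$ if it takes at most $w$ values and every $I(S\ge t)$ has rank at most $w$.*

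The constant function $1$ has rank $L+1$, so we always take $w\ge L+1$.

Suppose that, for each split of the group, the holders of the two parts can compute $S$ by deterministically exchanging $b$ bits, including the answer. Then the rank is at most $(L+1)2^b$ (Kushilevitz & Nisan, 1997). The exchange may be interactive: the parts can first agree on a center and then use it to score their units.

### 2.3 Signed calibration

We enlarge a reference group by repeating its units. For $j\le\min\{N,L\}$, let $U_jf(x_1,\dots,x_N)$ be the average of $f(l_1x_1+\dots+l_Nx_N)$ over all nonnegative integer vectors $l$ that sum to $L$ and have exactly $j$ positive entries. Here $l_ix_i$ means $l_i$ copies of $x_i$. There are $\binom Nj\binom{L-1}{j-1}$ such vectors.

Repetition introduces bias, which we cancel with signed weights. Fix $\delta\in(0,1/2]$ and $0\le u\le\delta^2K/64$, and put
$$\eta=\delta/4,\quad \beta_*=(1+\eta)R,\quad x_*=(1+2\eta)R,\quad \gamma=1+\frac{\eta}{\log(3R)}.$$
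Let $\Omega$ be the closed triangle $\{z\in\mathbb C:|\arg(z-\eta)|\le\pi/(2\gamma),\ \operatorname{Re}z\le x_*\}$, and let $V$ be its vertical side, oriented upward. Define
$$h(z)=\left(\frac{z-\eta}{x_*-\eta}\right)^{\gamma},\qquad\theta=h(1).$$
With $c=(z-1)/2$ and $q_N$ the Poisson probabilities with mean $L/\beta_*$, set
$$\omega_j=\frac{L!e^L}{L^L}\binom{L-1}{j-1}\operatorname{Re}\int_V\frac{e^{u(h(z)-\theta)}}{2\pi i(z-1)}\,\frac{\beta_*^jc^{L-j}}{(1+c)^{L+j}}\sum_{N=j}^Kq_N\binom Nj\Big(1-\frac{\beta_*}{1+c}\Big)^{N-j}dz.\tag{1}$$
The transferred statistic is $Y_f=\sum_{j=1}^K\omega_jU_jf$, a function of $K$ units. The weights depend on neither $f$ nor $\mathcal X$.

**Theorem 2.1.** *We have $\theta\ge(1-\delta)/R$. There is an absolute constant $C$ such that, with $M=w^{C\delta^{-3}\log^2(3R)}$, every measurable permutation-invariant $f:\mathcal X^L\to[-1,1]$ of rank at most $w$ satisfies*
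$$\sup_{\mathcal X^K}|Y_f|\le Me^{(1-\theta)u},\qquad \sup_P|P^KY_f-P^Lf|\le2Me^{-\theta u}.$$

The proof regards repetition as the substitution of a generating function for each unit, and allows that function to have complex coefficients. Such a substitution never increases the rank. A suitable small substitution increases the supremum norm by a factor of at most $\sqrt w$, however many units there are. A short chain of these substitutions gives enough control for analytic continuation in the group size.

Taking $\delta=1/2$ and $u=K/256$ gives the following consequence.

**Corollary 2.1.** *If two choices of $\Pi_0$ give the same law to groups of size $K$, then for $f$ as in Theorem 2.1, their means of $f$ differ by at most $w^{C\log^2(3R)}e^{-K^2/(512L)}$.*

Thus $O(\sqrt{L\log w}\,\log L)$ coordinates nearly determine the mean of $f$. For binary units, Bogdanov et al. (2019) prove a bound of this kind, $O(L^{3/2})e^{-K^2/(1156L)}$. Corollary 2.1 holds on every sample space.

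### 2.4 Group-level novelty detection

Take $u=\min\{\frac12\log n,\delta^2K/64\}$ and define
$$\hat F(t)=\frac1n\sum_{i=1}^nY_{I(S\ge t)}(Z_i),\qquad \varepsilon=3wMe^{-(1-\delta)u/R},\tag{2}$$
with $\hat F$ clipped to $[0,1]$. Algorithm 1 enlarges the oracle's critical values by $\varepsilon$ and compensates with one independent coin flip.

> **Algorithm 1** Signed Calibration Group-level Novelty Detection
>
> **Input:** Reference and test groups, a score $S$ of rank at most $w$, level $\alpha$, parameter $\delta$.
>
> 1. Compute $\hat p_i=\hat F(S(Z_{n+i}))$ for $i\in[m]$ using (2).
> 2. Let $\hat k$ be the largest $k\in[m]$ with $|\{i:\hat p_i\le\alpha k/m+\varepsilon\}|\ge k$. If there is none, return $\varnothing$.
> 3. Compute $r(\hat k)$, where $r(k)=\dfrac{\alpha k/m}{\alpha k/m+2\varepsilon}\cdot\dfrac{\alpha}{\alpha+\varepsilon}$.
>
> **Output:** $\mathcal R=\{i:\hat p_i\le\alpha\hat k/m+\varepsilon\}$ with probability $r(\hat k)$, and $\mathcal R=\varnothing$ otherwise.

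**Theorem 2.2.** *For every score of rank at most $w$ and every model in Section 2.1,*
$$\mathbb P\Big(\sup_t|\hat F(t)-F(t)|>\varepsilon\Big)\le\varepsilon,\qquad \mathrm{FDR}(\mathcal R)\le\alpha,\qquad \frac{\mathbb E|\mathcal R^*\setminus\mathcal R|}{m}\le\frac{4\varepsilon}{\alpha}.$$

With $\delta=1/2$ we have $\varepsilon\le w^{C\log^2(3R)}e^{-H/512}$. Hence, for a small absolute constant $c_0$,
$$\log w\le\frac{c_0H}{\log^2(3R)}\quad\Longrightarrow\quad\varepsilon\le e^{-H/1024}.\tag{3}$$

## 3 Optimality

Define the minimax calibration error
$$\mathcal E=\sup_{\mathcal X,S}\ \inf_{\hat F}\ \sup_{\Pi_0}\ \mathbb E\sup_t|\hat F(t)-F(t)|,$$
where $S$ has rank at most $w$ and $\hat F$ is any estimator based on the reference groups. Theorem 2.2 gives $\mathcal E\le2\varepsilon$.

### 3.1 The calibration exponent

The lower bound on the exponent uses a standard binomial-mixture construction. Together with Theorem 2.2, it shows that general low-rank scores have the same worst-case exponent as binary counts.

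**Theorem 3.1.** *Let $\delta\in(0,1/2]$, $n\ge2$, $\log n\le\delta K/8$ and $w\ge(L+1)^2$. Then $\mathcal E\ge(CL)^{-1}n^{-(1+\delta)K/(2L)}$.*

Applying both bounds for each fixed $\delta$ gives the exact exponent.

**Corollary 3.1.** *Along any sequence with $w\ge(L+1)^2$, $\log n=o(K)$ and $R\log^2(3R)\log w=o(\log n)$,*
$$\mathcal E=n^{-(1+o(1))K/(2L)}.$$

### 3.2 The critical rank

The next result applies to every valid procedure, including those that train on the test groups or do not use the score.

**Theorem 3.2.** *For each $\alpha\in(0,1/4]$ there is a constant $C_\alpha$ with the following property. Suppose that*
$$R\ge C_\alpha,\qquad\log w\ge C_\alpha(H+1)\log R+\log(L+1).$$
*Then $\mathcal E\ge1/4$. Moreover, there are a finite $\mathcal X$, a score of rank at most $w$, and laws $\Pi_0,\Pi_1$ such that the following holds for every $m$. If all test groups are non-null and generated from $\Pi_1$, then $\mathbb E|\mathcal R^*|\ge(1-\alpha)m$, whereas every valid procedure has $\mathbb P(\mathcal R\ne\varnothing)\le2\alpha$.*

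This matches (3) up to logarithmic factors in $R$ and the additive logarithmic term. For large $R$ and $w$ at least a large power of $L$, calibrating all scores of rank $w$ has two requirements:
$$\log n\gtrsim(L/K)\log w\qquad\text{and}\qquad K\gtrsim\sqrt{L\log w}.$$
Up to logarithmic factors in $R$, each is necessary and together they are sufficient.

## 4 A score for EV battery modules

Suppose that each cell has $p$ features, recorded as integers in $[0,2^B)$. Let $\mathsf C(Z)$ be a coordinatewise trimmed mean of the module. For any fixed nonconformity function $s$ and threshold $t_0$, consider the exceedance count
$$S(Z)=\sum_{j=1}^LI\{s(X_j,\mathsf C(Z))\ge t_0\}.$$
This has the form used by Kim & Cho (2026), with coordinatewise trimming in place of their kernel-based trimming. Every summand depends on the entire module, so results for binomial mixtures do not apply.

To bound the rank, fix the sizes of the two parts of a split module, and label the pair of parts as follows. For each coordinate, record the two order statistics at which the whole module is trimmed. For each part, record how many entries lie below and at each of these values, and the sum of the entries strictly between them. These data determine $\mathsf C(Z)$. Finally, record the exceedance count of each part.

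If two pairs have the same label, exchanging their second parts preserves the label. Each label therefore defines a product set on which $S$ is constant. There are at most $(2^B(L+1))^{Cp}$ labels, so we may take
$$\log w\le Cp\,\{B+\log(L+1)\}.$$

If the module size doubles and $p(B+\log L)\ll\log n\ll K$, Theorem 2.2 gives calibration error at most $n^{-1/4+o(1)}$, whatever the distribution of the cell measurements.

## 5 Discussion

Conditional independence lets small reference groups calibrate larger test groups, which exchangeability alone cannot do. The worst-case cost is determined by the rank of the score and does not otherwise depend on the sample space.

Several limitations remain. The constants are not optimized, and the bounds are uninformative at the sample sizes of Kim & Cho (2026). For particular binary statistics, the specialized results cited in Section 1 are sharper. We do not bound the cost of computing $U_jf$, and we treat only group-level hypotheses. A factor of order $\log^3R$ separates the two bounds on the critical value of $\log w$, and Theorem 3.2 does not cover ratios $L/K$ close to one.

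## A Proofs

### A.1 Complex repetition of units

Fix $f$ as in Theorem 2.1. For an analytic self-map $\phi(W)=\sum_la_lW^l$ of the open unit disk, define
$$B(\phi;x_1,\dots,x_N)=\sum_{l_1+\dots+l_N=L}a_{l_1}\cdots a_{l_N}\,f(l_1x_1+\dots+l_Nx_N).$$
Call $\phi$ *elementary* if
$$\phi(W)=\sum_{j,k\ge0}\xi_jT_{jk}\zeta_kW^{j+k}$$
for unit vectors $\xi,\zeta\in\ell^2$ and a matrix $T$ of operator norm at most one.

Factorizations of this type appear in Peller's (1982) study of power-bounded operators. The square-root-of-rank estimate below is standard (see Linial et al., 2007). Our argument iterates that estimate.

**Lemma A.1.** *If $\phi$ is a composition of $J$ elementary maps, then $|B(\phi;x_1,\dots,x_N)|\le w^{J/2}$ for all $N$ and all $x_1,\dots,x_N$.*

*Proof.* Let $\mathcal A$ be the algebra $\mathbb C[W_1,\dots,W_N]$ modulo monomials of degree greater than $L$. Define a linear functional $\Lambda$ on $\mathcal A$ that sends $\prod_iW_i^{l_i}$ to $f(\sum_il_ix_i)$ if $\sum_il_i=L$, and to zero otherwise. By Definition 2.1, the bilinear form $(a,b)\mapsto\Lambda(ab)$ has rank at most $w$.

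For a self-map $\Phi$ of the disk, put
$$\mathsf M(\Phi)=\sup_{l_1,\dots,l_N\ge0}\Big|\Lambda\Big(\prod_i\Phi(W_i)^{l_i}\Big)\Big|.$$
Then $|B(\Phi;x_1,\dots,x_N)|\le\mathsf M(\Phi)$ and $\mathsf M(\mathrm{id})\le1$. It suffices to show that $\mathsf M(\psi\circ\Phi)\le\sqrt w\,\mathsf M(\Phi)$ for elementary $\psi$.

Take $b_1,\dots,b_Q$ from $\{\Phi(W_i):i\in[N]\}$, allowing repeats. For a multi-index $\mathbf j$ of length $Q$, write $b^{\mathbf j}=\prod_sb_s^{j_s}$ and $\xi_{\mathbf j}=\prod_s\xi_{j_s}$, and define $\zeta_{\mathbf k}$ likewise. Then
$$\Lambda\Big(\prod_s\psi(b_s)\Big)=\sum_{\mathbf j,\mathbf k}(T^{\otimes Q})_{\mathbf{jk}}\,\Gamma_{\mathbf{jk}},\qquad\Gamma_{\mathbf{jk}}=\xi_{\mathbf j}\zeta_{\mathbf k}\Lambda(b^{\mathbf j}b^{\mathbf k}).$$
The series converges absolutely, because each $b_s$ is the sum of a nilpotent element and a scalar of modulus less than one.

Every finite truncation of $\Gamma$ has rank at most $w$ and Frobenius norm at most $\mathsf M(\Phi)$. Its trace norm is therefore at most $\sqrt w\,\mathsf M(\Phi)$. Since $\|T^{\otimes Q}\|\le1$, duality between the trace and operator norms completes the proof. ∎

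We use the following criterion for being elementary. Let $\psi_1,\psi_2$ be the generating functions of probability vectors $\pi_1,\pi_2$. For $g=\sum_jg_jW^j$, write $\|g\|_\pi^2=\sum_j|g_j|^2/\pi(j)$, with $0/0=0$. A self-map is elementary if it has the form
$$\psi_1\psi_2+g\tilde g,\qquad g(1)=\tilde g(1)=0,\qquad\|g\|_{\pi_1}\|\tilde g\|_{\pi_2}\le1.\tag{4}$$
Indeed, take $\xi=\sqrt{\pi_1}$, $\zeta=\sqrt{\pi_2}$ and $T=\xi\zeta^\top+(g/\xi)(\tilde g/\zeta)^\top$, with entrywise division. The two terms have orthogonal row spaces and orthogonal column spaces, so $\|T\|\le1$. In particular, nonconstant probability generating functions are elementary.

### A.2 Factorization of Möbius maps

Write $s=1-W$ and
$$e_c(W)=\frac{s}{1+cs}=\frac1{1+c}-\sum_{l\ge1}\frac{c^{l-1}}{(1+c)^{l+1}}W^l.\tag{5}$$
For $\beta>0$ and $\operatorname{Re}\lambda\ge0$, define
$$\phi_{\beta,\lambda}=1-\beta e_c,\qquad c=(\beta+\lambda-1)/2.$$
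In the right half-plane coordinate $v=(1+W)/(1-W)$, this is the map $v\mapsto(v+\lambda)/\beta$. It is therefore a self-map of the disk, and
$$\phi_{\beta_2,\lambda_2}\circ\phi_{\beta_1,\lambda_1}=\phi_{\beta_1\beta_2,\ \lambda_1+\beta_1\lambda_2}.\tag{6}$$
By (5), $\phi_{1,\lambda}$ is a probability generating function for real $\lambda\ge0$.

**Lemma A.2.** *There is an absolute constant $C_1\ge20$ such that $\phi_{\beta,\lambda}$ is elementary whenever $\beta=e^a$ and $\lambda=ib+C_1\sigma^2$, with $a,b$ real and $|a|,|b|\le\sigma\le1/C_1$.*

*Proof.* The case $\sigma=0$ is the identity. Otherwise put $\tau=2\sigma\le1/10$, so that $|\beta-1|,|\lambda|,|c|\le\tau$. The implied constants below use only these bounds and do not depend on $C_1$.

Set $p=\beta/2$ and $\kappa=4\tau^2$. By (5), $\psi_1=1-ps$ and $\psi_2=1-pe_\kappa$ are probability generating functions. The identity $e_c=s-cse_c$ gives
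$$\phi_{\beta,\lambda}=\psi_1\psi_2+s\tilde g,\qquad\tilde g=p\{2ce_c-(p+\kappa)e_\kappa\}.$$
Both $s$ and $\tilde g$ vanish at $W=1$, and $\|s\|_{\pi_1}^2=1/\{p(1-p)\}$. Again by (5),
$$\tilde g_0=p(2c-p)+O(\tau^2),\qquad\pi_2(0)=1-p+O(\tau^2),$$
$$\tilde g_1=-p(2c-p)+O(\tau^2),\qquad\pi_2(1)=p+O(\tau^2).$$
For $j\ge2$, we have $|\tilde g_j|\le C(3\tau/2)^j$ and $\pi_2(j)\ge\frac13(3\tau^2)^{j-1}$. These indices contribute at most $C\tau^2\sum_j(3/4)^j=O(\tau^2)$ to $\|\tilde g\|_{\pi_2}^2$.

Since $p-2c=1-p-\lambda$ and $1-p=1/2+O(\tau)$,
$$\|s\|_{\pi_1}^2\|\tilde g\|_{\pi_2}^2=\Big|1-\frac{\lambda}{1-p}\Big|^2+O(\tau^2)=1-4C_1\sigma^2+O(\sigma^2).$$
This is at most one for large $C_1$, so (4) applies. ∎

**Lemma A.3.** *Let $\lambda=\rho+iy$ with $0<\rho\le\beta$. Then $\phi_{\beta,\lambda}$ is a composition of at most $C(1+D)$ elementary maps, where*
$$D=\frac{(1+\beta)\log^2\beta+y^2/\beta}{\rho}.$$

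*Proof.* Let $J=\lceil C_1(1+D)\rceil$. Since $\rho\le\beta$, both $|\log\beta|$ and $|y|/\beta$ are at most $\sqrt D$. Thus $a=(\log\beta)/J$ and $b=y/(\beta J)$ have modulus at most $1/C_1$.

Apply $\phi_{e^a,C_1a^2}$ a total of $J$ times, and then $\phi_{1,ib+C_1b^2}$ a total of $J$ times. These maps are elementary by Lemma A.2. By (6), their composition is $\phi_{\beta,\rho'+iy}$ with
$$0\le\rho'\le\frac{C_1}{J}\{(1+\beta)\log^2\beta+y^2/\beta\}\le\rho.$$
Finish with the probability generating function $\phi_{1,(\rho-\rho')/\beta}$. ∎

### A.3 Proof of Theorem 2.1

*The exponent.* The ratio $(1-\eta)/(x_*-\eta)$ is at least $(1-\eta)/\{(1+2\eta)R\}\ge1/(3R)$. Hence
$$\theta\ge\frac{(1-\eta)e^{-\eta}}{(1+2\eta)R}\ge\frac{1-4\eta}{R}=\frac{1-\delta}{R}.$$

*A holomorphic family.* Let $0<\beta<\operatorname{Re}z$ and $c=(z-1)/2$. By (5),
$$B(\phi_{\beta,z-\beta};x_1,\dots,x_N)=\sum_{j=1}^{\min\{N,L\}}\binom Nj\binom{L-1}{j-1}\Big(1-\frac\beta{1+c}\Big)^{N-j}\frac{\beta^jc^{L-j}}{(1+c)^{L+j}}\,U_jf(x_1,\dots,x_N).\tag{7}$$
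Fix $P$. The mean $m_j=P^NU_jf$ is the same for all $N\ge j$, and $m_L=P^Lf$.

Let $G(z)$ be the expectation of (7) when the units are IID from $P$ and $N$ is an independent Poisson variable with mean $\nu=L/\beta$. Using $\mathbb E[\binom Nja^{N-j}]=e^{-\nu(1-a)}\nu^j/j!$, we obtain
$$G(z)=e^{-L/(1+c)}\sum_{j=1}^L\frac{L^j}{j!}\binom{L-1}{j-1}\frac{c^{L-j}}{(1+c)^{L+j}}\,m_j.$$
Thus $G$ does not depend on $\beta$, is holomorphic for $\operatorname{Re}z>0$, and satisfies $G(1)=(e^{-L}L^L/L!)\,P^Lf$.

*Bounds on the triangle.* For $z=x+iy\in\partial\Omega$,
$$\eta\le x\le2R,\qquad|y|\le x\tan\frac{\pi}{2\gamma}\le\frac{x\log(3R)}{\eta}.$$
Choose $\beta=x(1+\eta)/(1+2\eta)$, which equals $\beta_*$ on $V$. Then $\beta\in[\eta/2,2R]$ and $\rho=x-\beta\in[\beta\eta/2,\beta]$. It follows that
$$\frac{1+\beta}{\rho}\le\frac C{\eta^2},\qquad\log^2\beta\le\frac{C\log^2(3R)}\eta,\qquad\frac{y^2}{\beta\rho}\le\frac{C\log^2(3R)}{\eta^3}.$$
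By Lemmas A.1 and A.3, the modulus of (7) is at most $M_0=w^{C\delta^{-3}\log^2(3R)}$, for every $N$ and all units. In particular, $|G|\le M_0$ on $\partial\Omega$.

The triangle has perimeter at most $CR\log(3R)/\eta$. The point $1$ lies inside it, at distance at least $2\eta$ from the boundary. Since $L!e^L/L^L\le e\sqrt L$ and $R\le L<w$, we can choose the constant in $M$ so that
$$M_0\,\frac{L!e^L}{L^L}\int_{\partial\Omega}\frac{|dz|}{2\pi|z-1|}\le M.\tag{8}$$

*Continuation.* We apply Cauchy's formula with an exponential weight, following Carleman (1926):
$$P^Lf=\frac{L!e^L}{L^L}\int_{\partial\Omega}\frac{e^{u(h(z)-\theta)}}{2\pi i(z-1)}\,G(z)\,dz.\tag{9}$$
On the slanted sides, $\operatorname{Re}h=0$. On $V$, writing $\vartheta=\arg(z-\eta)$, concavity of $\log\cos$ gives $\operatorname{Re}h=\cos(\gamma\vartheta)/\cos^\gamma\vartheta\le1$.

For a group of $K$ units and $z\in V$, let $\bar B_N(z)$ be the average of (7), with $\beta=\beta_*$, over its subgroups of size $N$. Then (1) gives
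$$Y_f=\frac{L!e^L}{L^L}\operatorname{Re}\int_V\frac{e^{u(h(z)-\theta)}}{2\pi i(z-1)}\sum_{N=0}^Kq_N\bar B_N(z)\,dz.$$
By (8), $|Y_f|\le Me^{(1-\theta)u}$.

The mean of $Y_f$ differs from (9) by two omitted parts. The slanted sides contribute at most $Me^{-\theta u}$. The terms $N>K$ on $V$ contribute at most $Me^{(1-\theta)u}\sum_{N>K}q_N$. The Poisson mean is $K/(1+\eta)$, so Chernoff's bound gives
$$\sum_{N>K}q_N\le e^{-\eta^2K/4}=e^{-\delta^2K/64}\le e^{-u}.$$
The bias is therefore at most $2Me^{-\theta u}$. ∎

### A.4 Proof of Theorem 2.2

There are at most $w$ nonzero functions $I(S\ge t)$, and $e^u\le\sqrt n$. By Theorem 2.1, Hoeffding's inequality and a union bound, with probability at least $1-e^{-u}\ge1-\varepsilon$,
$$\sup_t|\hat F(t)-F(t)|\le Me^{-\theta u}\big\{2+\sqrt{2\log(2w)+2u}\big\}\le\varepsilon.$$
The last step uses $u\le L<w$. Condition on a reference sample for which this bound holds.

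For $i\in\mathcal H_0$, the p-value $p_i$ is superuniform, so $\mathbb P(\hat p_i\le t)\le t+\varepsilon$ for $t\ge0$. Let $\hat k_i\ge1$ be the value of $\hat k$ after replacing $\hat p_i$ by zero. It is independent of $\hat p_i$. If $i$ is rejected, then $\hat k=\hat k_i$ and $\hat p_i\le\alpha\hat k_i/m+\varepsilon$. The conditional FDR is thus at most
$$\sum_{i\in\mathcal H_0}\mathbb E\left[\frac{\alpha\hat k_i/m+2\varepsilon}{\hat k_i}\,r(\hat k_i)\right]\le\frac{\alpha^2}{\alpha+\varepsilon}.$$
For any other reference sample, the coin flip bounds the conditional FDR by $\alpha/(\alpha+\varepsilon)$. Hence $\mathrm{FDR}\le(\alpha^2+\varepsilon\alpha)/(\alpha+\varepsilon)=\alpha$.

When the calibration bound holds, each $i\in\mathcal R^*$ has $\hat p_i\le\alpha|\mathcal R^*|/m+\varepsilon$. So $\mathcal R^*$ is contained in the set selected before the coin flip. The expected number discarded is $\hat k\{1-r(\hat k)\}\le3m\varepsilon/\alpha$. The other reference samples contribute at most $m\varepsilon$. ∎

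### A.5 Proof of Theorem 3.1

Let the units be Bernoulli with parameter $p$. Compare the uniform law of $p$ with the density $1+\ell_k$, where $\ell_k$ is the Legendre polynomial of degree $k\ge1$ on $[0,1]$. Recall that $|\ell_k|\le1$ and $\int\ell_k^2=1/(2k+1)$.

Under the uniform law, the count $T_N$ in a group of size $N$ is uniform on $\{0,\dots,N\}$. The likelihood ratio of the group is $1+h_N$, where $h_N=\mathbb E[\ell_k(p)\mid T_N]$.

The operator $g\mapsto\mathbb E[\mathbb E[g(p)\mid T_N]\mid p]$ is self-adjoint and does not raise polynomial degrees. Comparing leading coefficients shows that $\ell_k$ is an eigenfunction (Derriennic, 1981), and that
$$\mathbb Eh_N^2=\frac{\mu_k(N)}{2k+1},\qquad\mu_k(N)=\prod_{j=1}^k\frac{N+1-j}{N+1+j}.$$

Choose $k=\lceil\sqrt{(K+1)\log n}\,\rceil$, so that $k^2/(K+1)^2\le\delta/2$. The inequalities $2x\le\log\frac{1+x}{1-x}\le\frac{2x}{1-x^2}$ give $\mu_k(K)\le1/n$ and
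$$-\log\mu_k(L)\le(1+\delta)\frac{k(k+1)}{L+1}\le(1+\delta)\Big(\frac KL\log n+5\Big).$$
The two reference laws have $\chi^2$-divergence at most $e^{1/3}-1$, and hence total variation distance at most $1/2$.

The score $S=I(h_L>0)$ depends only on the count, so its rank is at most $(L+1)^2$. Its two values of $F(1)$ differ by
$$\tfrac12\mathbb E|h_L|\ge\tfrac12\sqrt{\frac{\mathbb Eh_L^2}{L+1}}\ge\frac{\sqrt{\mu_k(L)}}{2(2L+1)}.$$
By Le Cam's two-point inequality, the risk is at least half the difference times one minus the total variation distance. This proves the claim. ∎

### A.6 Proof of Theorem 3.2

*Parameters.* Put $A=\lceil160/\alpha\rceil$. Let $d_0$ be a positive multiple of $10$ with $2^{-0.03d_0}\le\alpha/4$, and assume $R\ge100Ad_0$. Set
$$b=\min\{K,\log(n/\alpha)\},\quad k=\min\Big\{K,\Big\lfloor\frac{R}{100Ad_0}\Big\rfloor\Big\},\quad d=d_0\lceil b/k\rceil,\quad t=d/10.$$
Then $kt\ge b$, $kd\le2d_0K$ and $d\le C_\alpha'(H+1)$ for a constant $C_\alpha'$. Also $p_*=Ak^2d/L\le1/50$.

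*The two laws.* Since $\sum_{j\le t}\binom dj\le2^{0.47d}<2^{d/2}$, the greedy Gilbert–Varshamov construction gives a binary $(d/2)\times d$ matrix in which any $t$ columns are independent. Its row space $\mathcal C$ has at most $2^{d/2}$ elements. Any $t$ coordinates of a uniform element of $\mathcal C$ are independent fair bits.

Draw $\sigma$ uniformly from $\{0,1\}^d$ for $\Pi_0$, and uniformly from $\mathcal C$ for $\Pi_1$. Given $\sigma$, draw $J_1,\dots,J_d$ independently, where $J_i+k$ is $\mathrm{Bin}(2k,1/2)$ conditioned on $J_i\equiv\sigma_i\pmod2$. On $\mathcal X=\{0,\dots,d\}$, let $P$ give mass $AJ_i^2/L$ to each $i\in[d]$ and the remaining mass to $0$.

*Small groups are indistinguishable.* For $0\le l<k$,
$$\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}j^{2l}=0,$$
so $\mathbb E[J_i^{2l}\mid\sigma]$ does not depend on $\sigma$. A monomial of degree at most $kt$ in $(J_1^2,\dots,J_d^2)$ has at most $t$ exponents that are at least $k$. Its conditional mean depends on at most $t$ bits, so its mean is the same under both laws.

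Generate a unit by declaring it active with probability $p_*$, independently of $P$. An active unit equals $i\in[d]$ with probability $J_i^2/(k^2d)$, and in all other cases the unit equals $0$. Given an active set of size at most $kt$, the probabilities of all outcomes are polynomials of degree at most $kt$ in $(J_i^2)$. The two conditional group laws therefore agree.

Consequently, the total variation distance for one reference group is at most $\mathbb P(\mathrm{Bin}(K,p_*)>kt)$. This is zero if $kt\ge K$. Otherwise $kt\ge\log(n/\alpha)$, and the probability is at most
$$\Big(\frac{eKp_*}{kt}\Big)^{kt}=\Big(\frac{10eAk}{R}\Big)^{kt}\le e^{-kt}\le\frac\alpha n.$$
The two laws of the whole reference set are thus within $\alpha$ in total variation.

*Large groups are separated by a low-rank score.* Let $N_i$ be the number of units equal to $i$ in a group of size $L$, capped at $A(k+1)^2$. Let $\hat\sigma_i$ be the parity of the integer nearest to $\sqrt{N_i/A}$, rounding ties down. Define
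$$S=I\{\operatorname{dist}(\hat\sigma,\mathcal C)\le d/20\},$$
using Hamming distance. A part of a group affects $S$ only through its capped counts. Hence the rank is at most $(L+1)\{A(k+1)^2+1\}^d$, which is at most $w$ for large $C_\alpha$.

If $J_i=0$, then $\hat\sigma_i=\sigma_i$. Otherwise, an error requires the uncapped count to deviate from its conditional mean $AJ_i^2$ by at least $\frac34A|J_i|$. By Chebyshev's inequality this has probability at most $2/A$. Markov's inequality gives
$$\mathbb P\{\operatorname{dist}(\hat\sigma,\sigma)>d/20\}\le40/A\le\alpha/4.$$
Under $\Pi_1$, it follows that $\mathbb P(S=1)\ge1-\alpha/4$. Under $\Pi_0$, the word $\sigma$ is within $d/10$ of $\mathcal C$ with probability at most $2^{-0.03d}\le\alpha/4$, so $F(1)\le\alpha/2$. Le Cam's inequality now gives
$$\mathcal E\ge\tfrac12(1-3\alpha/4)(1-\alpha)\ge1/4.$$

*Discoveries.* Take reference groups from $\Pi_0$ and test groups from $\Pi_1$. Let $U$ be the fraction of test groups with $S=0$. If $U\le1/2$, the oracle rejects every group with $S=1$. Thus $|\mathcal R^*|/m\ge1-2U$, and $\mathbb E|\mathcal R^*|\ge(1-\alpha)m$.

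Now consider the model in which $\Pi_1$ is the null law and all groups are null. There the FDR equals $\mathbb P(\mathcal R\ne\varnothing)$, so this probability is at most $\alpha$ for a valid procedure. The test laws in the two models coincide, and the reference laws are within $\alpha$. Hence $\mathbb P(\mathcal R\ne\varnothing)\le2\alpha$ in the first model. ∎
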